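# The Computational Sample Complexity of GANs without Invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples it takes to train a one-layer Generator $\phi(Wz)$, $z\sim\mathcal N(0,I_d)$, to total variation distance $\epsilon$. Kontonis, Liu and Tzamos obtained the near-optimal rate $\tilde O(d^2/\epsilon^2)$ for GAN training when $\phi$ can be inverted on a constant fraction of the samples. We show that without this hypothesis, their rate is out of reach in polynomial time.

Let $\kappa$ bound the condition number of $WW^T$, and let $\kappa$ and $1/\epsilon$ be any positive powers of $d$. For the GELU, SiLU and Mish activations, under the standard Learning with Errors assumption, the sample complexity of polynomial-time training is
$$\tilde\Theta(d^2\kappa^2/\epsilon^2),$$
although $\tilde O(d^2/\epsilon^2)$ samples suffice with unbounded time. The lower bound holds for every Discriminator, loss and optimizer.

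We also prove a dichotomy for piecewise smooth activations without flat pieces. If $\phi$ is injective, $\kappa$ plays no role. Otherwise $\kappa^{2-o(1)}$ samples are needed even for constant $\epsilon$, and even if the learner may output any model with a tractable density.

## 1 Introduction

### 1.1 Background and Motivation

A Generative Adversarial Network [GPM+14] fits a Generator $\mathcal G$ to a target $\mathcal T$ through the game
$$\min_{\mathcal G}\max_{D}\ \mathbf E_{y\sim\mathcal T}\log D(y)+\mathbf E_{y\sim\mathcal G}\log(1-D(y)).\tag{1}$$
A main attraction of (1) is that the Generator is only ever run forward. Unlike a normalizing flow, it does not have to be invertible.

The strongest guarantees nevertheless rely on inversion. Kontonis, Liu and Tzamos [KLT20] consider targets $\phi(W_*z)$ for which $\phi$ is invertible on a set of constant mass. Their Discriminator inverts the samples that come from this set, and they obtain the rate $\tilde O(d^2/\epsilon^2)$ for nested stochastic gradient descent-ascent. After a preconditioning step, the bound does not depend on the conditioning of $W_*$.

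In high dimension this hypothesis is strong. The activation $\mathrm{GELU}(x)=x\Phi(x)$ is invertible for $x>0$ and two-to-one for almost every $x<0$. When $W_*=I$, a sample can therefore be inverted with probability $2^{-d}$. This leaves a basic question.

*Is invertibility a convenience of the analysis, or does efficient, sample-optimal training need it?*

### 1.2 Our Contribution

We show that it is needed, and we determine the cost of its absence up to logarithmic factors.

**Model.** An activation $\phi:\mathbb R\to\mathbb R$ acts on each coordinate. We write $p(W,\phi)$ for the law of $\phi(Wz)$ with $z$ standard Gaussian. The target weights lie in
$$\mathcal W_\kappa=\{W\in\mathbb R^{d\times d}:\ (4/\kappa)I\preceq WW^T\preceq 4I\}.$$
A *$(\kappa,\epsilon)$-learner* receives samples from $p(W_*,\phi)$ for an unknown $W_*\in\mathcal W_\kappa$. With probability 99% it outputs a matrix $\hat W$, with any number of columns, such that $d_{TV}(p(\hat W,\phi),p(W_*,\phi))\le\epsilon$.

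**Definition 1 (Regular Activation).** A continuous, polynomial-time computable $\phi$ is *regular* if:

- finitely many *break points* cut $\mathbb R$ into $K$ open intervals, on each of which $\phi$ is $C^2$ with $\phi'\ne0$;
- $\log|\phi'|$ is integrable against every nondegenerate centered Gaussian.

It is *partially invertible* if, on some interval of positive length, every point is the only preimage of its image.

Sigmoid, tanh and leaky ReLU are regular and injective. GELU, SiLU and Mish are regular and partially invertible, but not injective. The activations $|x|$ and $x^2$ are regular and not injective.

Our main result rests on the hardness of Learning with Errors (LWE) with polynomial modulus against polynomial-size circuits (Assumption 1).

**Theorem 1.** *Assume LWE. Let $\phi$ be regular, partially invertible and not injective. Fix any constants $a,b>0$, and set $\kappa=d^{a}$ and $\epsilon=d^{-b}$. Then every efficient $(\kappa,\epsilon)$-learner uses*
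$$\Omega\!\left(\frac{d^2\kappa^2}{\epsilon^2\log^3 d}\right)$$
*samples.*

Known methods give the following upper bounds.

**Proposition 2.** *Let $\phi$ be regular and let $\kappa,1/\epsilon\le\mathrm{poly}(d)$.*

1. *With unbounded time, $O(d^2\log(d\kappa/\epsilon)/\epsilon^2)$ samples suffice.*
2. *For GELU, SiLU and Mish, an efficient learner uses $O(d^2\kappa^2/\epsilon^2)$ samples.*
3. *For injective $\phi$, an efficient learner uses $O(d^2/\epsilon^2)$ samples.*

For GELU, SiLU and Mish, Theorem 1 is thus tight in $d$, $\kappa$ and $\epsilon$ simultaneously, up to $\log^3d$. The whole factor $\kappa^2$ is computational. The learner in part 2 discards all negative outputs and looks at two coordinates at a time. In the worst case, no efficient Discriminator improves on it by more than logarithmic factors.

Our second result covers every regular non-injective activation, at constant accuracy.

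**Theorem 3.** *Assume LWE. Let $\phi$ be regular and not injective. Fix $a>0$ and $\gamma\in(0,1)$, and set $\kappa=d^a$. For large $d$ the following hold.*

1. *Every efficient $(\kappa,1/10)$-learner uses more than $\kappa^{2-\gamma}$ samples. This remains true if it may instead output an arbitrary distribution, given by a circuit that evaluates its density within a factor of two.*
2. *There is a random pair $(W_*,W)$ such that, with probability $1-o(1)$, both matrices lie in $\mathcal W_\kappa$ and $d_{TV}(p(W_*,\phi),p(W,\phi))\ge0.99$. Yet every efficient Discriminator, even one given both matrices, has expected value at most $-\log4+\kappa^{-1+\gamma}$ in (1).*

The value $-\log 4$ is that of the constant Discriminator $D\equiv1/2$.

**Scope.** Our lower bounds do not apply to ReLU, whose flat piece makes it non-regular. They also do not cover learners that output a sampler of a different architecture with no density evaluator.

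### 1.3 Related Work

Lei, Lee, Dimakis and Daskalakis [LLDD20] analyze Wasserstein GAN training of one-layer Generators through moment matching. Bai, Ma and Risteski [BMR19] design Discriminators for invertible and injective Generators.

For ReLU, Wu, Dimakis and Sanghavi [WDS19] give an efficient estimator with $\tilde O(d^2\kappa^2/\epsilon^2)$ samples, and they ask whether $\kappa$ can be removed. Part 2 of Proposition 2 is their estimator with zero bias. Theorem 1 answers the same question negatively for GELU, SiLU and Mish. The rate $\tilde O(d^2\kappa^2/\epsilon^2)$ also appears for censored Gaussians in [BDGW25]. Jalal et al. [JKU+23] bound the sample complexity of conditional one-layer ReLU models.

Earlier hardness results use deeper Generators. Chen, Li, Li and Meka [CLLM22] build constant-depth Generators that fool all efficient Discriminators, assuming local pseudorandom generators. Chen, Li and Li [CLL22] prove statistical query lower bounds with one hidden layer. LWE is known to imply hardness for Gaussian mixtures [BRST21, GVV22], and collisions in random layers are studied in [BBM+26, BRV26]. Computational sample complexity goes back to [DGR99], and sharp polynomial gaps are usually derived from conjectures such as planted clique [BR13]. We know of no earlier computational lower bound for learning a well-specified one-layer Generator with a standard activation.

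Our proof borrows several ideas.

- Replacing a random matrix by a lossy one is due to [PW08, GKPV10].
- Lattice instances are embedded in Gaussian matrices in [GVV22, VV25].
- A computational version of Hellinger distance is used to study product distributions in [MPV25].
- The use of polynomial anti-concentration on an invertible region comes from [DGTZ18, KLT20].

## 2 Preliminaries and Notation

We write $\mathcal N(0,\Sigma)$ for the centered Gaussian with covariance $\Sigma$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For random variables, $\|\cdot\|_s$ is the $L^s$ norm. The Fisher information of a density $\rho$ on $\mathbb R$ is $\mathcal I(\rho)=\int\rho'^2/\rho$. Hidden constants may depend on $\phi,a,b,\gamma$, and $d$ is large. A regular activation is at most $K$-to-one.

An algorithm is *efficient* if it is a family of randomized circuits of size $\mathrm{poly}(d)$. It reads real inputs after clipping and randomized rounding to $\mathrm{poly}(d)$ bits. Its acceptance probability is therefore a $2^{\mathrm{poly}(d)}$-Lipschitz function of the exact inputs. We describe our reductions with real numbers. Carrying them out to a large enough polynomial number of bits changes all probabilities by at most $2^{-d}$.

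The *advantage* of a test is the absolute difference between its acceptance probabilities under two hypotheses. An *efficient function* is the expected output of an efficient algorithm with outputs in $[-1,1]$. If $f$ is efficient, so is $f^2$, by multiplying two independent runs.

**Assumption 1 (LWE [Reg09]).** Let $q\le\mathrm{poly}(k)$ be prime. Let $B$ be uniform over $\mathbb Z_q$ with $k$ columns and $\mathrm{poly}(k)$ rows, let $s\in\mathbb Z_q^k$ be uniform, and let $e$ have independent rounded $\mathcal N(0,k)$ entries. Circuits of size $\mathrm{poly}(k)$ distinguish $(B,Bs+e\bmod q)$ from uniform with advantage $k^{-\omega(1)}$.

**Fact 4.** Let $X$ be a centered Gaussian vector and $Q$ a nonzero polynomial of degree at most two in $X$. The following hold in every dimension.

- (a) $\Pr[|Q|\le t\|Q\|_2]\le C\sqrt t$ for an absolute constant $C$ [CW01].
- (b) $\|Q\|_4\le3\|Q\|_2$ [OD14]. Hence $\|Q\|_1\ge\|Q\|_2/9$ by Hölder's inequality.
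- (c) $\Pr[\|X\|^2>t\,\mathbf E\|X\|^2]\le2e^{-t/4}$.

## 3 Technical Overview

### 3.1 Generator Design

From now on $\phi$ is regular and not injective. Such an activation hides a fair coin in a constant fraction of its Gaussian inputs.

**Lemma 1 (Hidden Bits).** *There are constants $p,c_1>0$ and an efficiently samplable pair $(g^0,\delta)$ with the following properties.*

- *We always have $\phi(g^0+\delta)=\phi(g^0)$.*
- *With probability $p$ we have $\delta\in[c_1,1/c_1]$, and otherwise $\delta=0$.*
- *If $\sigma\in\{0,1\}$ is an independent fair bit, then $g^0+\sigma\delta\sim\mathcal N(0,1)$.*

Let $\eta>0$ be a small constant, fixed later. Put
$$n=\lfloor d^\eta\rfloor,\qquad c_0=\frac p{200},\qquad r=\Big\lfloor\frac{c_0n}{\log n}\Big\rfloor,\qquad m=n-r,\qquad\lambda^2=\frac{12}\kappa .$$
Our Generators have $L\ge2$ *blocks* of $n$ pre-activations each. The other $d-Ln$ pre-activations are independent standard Gaussians. Block $\beta$ is
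$$x_\beta=(g_\beta,t_\beta),\qquad g_\beta\sim\mathcal N(0,I_m),\qquad t_\beta=V_\beta g_\beta+\zeta_\beta .\tag{2}$$
The matrices $V_\beta\in\mathbb R^{r\times m}$ have independent $\mathcal N(0,1/m)$ entries. They are drawn once and shared by all samples. The $g_\beta$ are independent of each other and of
$$\zeta=(\zeta_1,\dots,\zeta_L)\sim\mathcal N(0,\Gamma),\qquad \Gamma\in\mathbb R^{R\times R},\quad R=Lr.$$
We denote the resulting weight matrix by $W_{V,\Gamma}$. We call $\Gamma$ *admissible* if $\lambda^2I\preceq\Gamma\preceq I/100$.

Call $V$ *balanced* if every $V_\beta$ satisfies $\|V_\beta V_\beta^T-I\|\le0.01$ and has entries in $[-0.01,0.01]$. Since $r=o(m)$, this fails with probability $e^{-\Omega(n)}$. For balanced $V$, the matrix $\left(\begin{smallmatrix}I&0\\V_\beta&I\end{smallmatrix}\right)$ has squared singular values in $[1/3,3]$. If also $\Gamma$ is admissible, then $W_{V,\Gamma}\in\mathcal W_\kappa$, and every pair of pre-activations has covariance within $0.1$ of $I_2$ in operator norm.

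### 3.2 Roadmap of the Proof

Suppose that $\Gamma$ is of order $\lambda^2I$ and that we change one entry by $h$. An output block has exponentially many preimages, but usually only one lies near the subspace $t=V_\beta g$. An observer with unbounded time finds this preimage and reads off $\zeta$. For this observer the change has size $h/\lambda^2$ per sample.

Section 4.1 shows that for an efficient observer the change has size only about $h$. Under LWE, we may replace all but one row of $V_\beta$ by rows that reveal only a small part of the hidden bits. The remaining bits then act as smooth noise of constant width on the last row. This replacement works for one sample at a time. A bound that scales with the second moment of the test lets us pass to $N$ samples at the cost of a factor $\sqrt N$.

Section 4.2 shows that any accurate Generator reveals $\Gamma$ to relative Frobenius error $O(\epsilon)$. The learned Generator could in principle produce the right outputs from the wrong preimages. We exclude this on pairs of blocks using truncated statistics, and then extend the bound to all blocks with no loss in the dimension.

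Finally, we hide about $R^2$ random signs in $\Gamma$, each of size $h\approx\lambda^2\epsilon/R$. A learner must recover most of them, which takes about $1/h^2$ samples.

Lemmas 1–3 are proved in Appendix A, and Lemmas 5–6 in Appendix B. Theorem 3 is proved in Appendix C and Proposition 2 in Appendix D.

## 4 Hardness of Training GANs

### 4.1 Fooling the Discriminator

In this subsection, $j,j'\in[R]$ belong to different blocks, and $\Gamma_0$ and
$$\Gamma_1=\Gamma_0+h(e_je_{j'}^T+e_{j'}e_j^T)$$
are fixed admissible matrices.

**Proposition 5 (Limits of Efficient Tests).** *Assume LWE. An efficient test that receives $V$ and $N$ samples from either $p(W_{V,\Gamma_0},\phi)$ or $p(W_{V,\Gamma_1},\phi)$ has advantage at most*
$$O\big(|h|\sqrt{N\log d}\big)+d^{-\omega(1)}.$$
*The acceptance probabilities include the randomness of $V$.*

Let $\ell=\lfloor pm/2\rfloor$. In the next two lemmas, $\delta_1,\dots,\delta_\ell\in[c_1,1/c_1]$ are fixed.

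**Lemma 2 (Lossy Gaussian Matrices).** *Assume LWE. Let $A\in\mathbb R^{(r-1)\times\ell}$ have independent entries, with law $\mathcal N(0,\delta_i^2/m)$ in column $i$. For every constant $C$ there are a random matrix $\tilde A$ and a map $\Lambda:\{0,1\}^\ell\to\mathbb R^{r-1}$, determined by $\tilde A$, such that:*

- *efficient tests distinguish $\tilde A$ from $A$ with advantage $d^{-\omega(1)}$;*
- *$\|\tilde A\sigma-\Lambda(\sigma)\|\le d^{-C}$ for all $\sigma$;*
- *with probability $1-e^{-\Omega(n)}$, the map $\Lambda$ takes at most $e^{\ell/16}$ values.*

**Lemma 3 (Smoothness under Leakage).** *Let $\Lambda$ be a fixed map on $\{0,1\}^\ell$ with at most $e^{\ell/16}$ values. Let $\sigma$ be uniform, $v_i\sim\mathcal N(0,\delta_i^2/m)$ and $\xi\sim\mathcal N(0,1)$, all independent. Let $\rho$ be the conditional density of $X=\langle v,\sigma\rangle+\lambda\xi$ given $(v,\Lambda(\sigma))$. Then $\mathbf E\,\mathcal I(\rho)=O(\sqrt{\log d})$.*

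For $i\in\{0,1\}$, let $\mathbf E_i$ denote expectation over $V$ and one sample $y\sim p(W_{V,\Gamma_i},\phi)$.

**Lemma 4 (One Sample).** *Assume LWE. Every efficient function $f(V,y)$ satisfies*
$$|\mathbf E_1f-\mathbf E_0f|\le O\big(|h|\sqrt{\log d}\big)\,(\mathbf E_0f^2+\mathbf E_1f^2)^{1/2}+d^{-\omega(1)}.$$

*Proof.* Say that $j$ lies in block 1 and $j'$ in block 2. Generate the coordinates of $g_1$ and $g_2$ by Lemma 1. Except with probability $e^{-\Omega(n)}$, each of the two blocks has at least $\ell$ coordinates with $\delta\ne0$. Let $\sigma_\beta\in\{0,1\}^\ell$ collect the bits of the first $\ell$ such coordinates in block $\beta$.

The output $\phi(g_\beta)$ does not depend on $\sigma_\beta$. In $V_\beta g_\beta$, these bits are multiplied by $\ell$ columns of $V_\beta$, each scaled by its gap $\delta$. Split this scaled matrix into the row $v_\beta$ with index $j$ or $j'$, and the other rows $A_\beta$. Given the gaps, $v_\beta$ and $A_\beta$ are independent and distributed as in Lemmas 2 and 3.

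*The modified experiments.* Fix a constant $C$. Under both hypotheses, make the following changes for $\beta=1,2$.

1. Replace $A_\beta$ by $\tilde A_\beta$, and define the corresponding entries of $V_\beta$ by dividing by the gaps. The rest of the experiment is efficient. So the means of $f$ and $f^2$ change by $d^{-\omega(1)}$.
2. In $t_\beta$, replace $\tilde A_\beta\sigma_\beta$ by $\Lambda_\beta(\sigma_\beta)$. Since $\Gamma_i\succeq\lambda^2I$, this costs $O(d^{-C}/\lambda)$ in total variation.
3. If a block has too few nonzero gaps, or $\Lambda_\beta$ has too many values, output a fixed dummy value. This costs $e^{-\Omega(n)}$.

Let $\tilde P_0$ and $\tilde P_1$ be the resulting laws of $(V,y)$.

*Their Hellinger distance.* Condition on $\Lambda_1(\sigma_1)$, on $\Lambda_2(\sigma_2)$, and on all randomness other than $\sigma_1,\sigma_2,\zeta$. This information has the same law under both hypotheses. Given it, $V$ is fixed, $\sigma_1$ and $\sigma_2$ are independent, and $y$ is a function of
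$$t=\text{constant}+\langle v_1,\sigma_1\rangle e_j+\langle v_2,\sigma_2\rangle e_{j'}+\zeta .$$

For $u\in[0,1]$, give $\zeta$ the covariance $\Gamma_u=(1-u)\Gamma_0+u\Gamma_1$. Up to a translation, $t$ then has density
$$\pi_u=\big(\rho_1\otimes\rho_2\otimes\mathcal N(0,\lambda^2I_{R-2})\big)*\mathcal N(0,\Gamma_u-\lambda^2I).$$
Here $\rho_\beta$ is the conditional density of $X_\beta=\langle v_\beta,\sigma_\beta\rangle+\lambda\xi_\beta$, placed in coordinate $j$ or $j'$. Taking Fourier transforms shows that $\partial_u\pi_u=h\,\partial_j\partial_{j'}\pi_u$. Placing the two derivatives on $\rho_1$ and $\rho_2$ gives
$$\frac{\partial_u\pi_u}{\pi_u}(t)=h\,\mathbf E\Big[\frac{\rho_1'}{\rho_1}(X_1)\,\frac{\rho_2'}{\rho_2}(X_2)\ \Big|\ t\Big].$$
By Jensen's inequality, $\int(\partial_u\sqrt{\pi_u})^2\le h^2\mathcal I(\rho_1)\mathcal I(\rho_2)/4$. Integrating over $u$ gives the same bound for $\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2$.

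Given the gaps and the maps $\Lambda_\beta$, the variables $\mathcal I(\rho_1)$ and $\mathcal I(\rho_2)$ are independent. Lemma 3 and data processing yield
$$\int\Big(\sqrt{d\tilde P_1}-\sqrt{d\tilde P_0}\Big)^2=O(h^2\log d),$$
with a constant that does not depend on $C$.

Now factor $d\tilde P_1-d\tilde P_0$ as a difference of squares and apply Cauchy–Schwarz. This proves the lemma for the modified experiments. Undoing the three changes, for $f$ and for $f^2$, adds an error $O((d^{-C}/\lambda)^{1/2})$. Since $C$ is arbitrary, the lemma follows. ∎

Because circuits are non-uniform, the error $d^{-\omega(1)}$ is uniform over $\Gamma_0,\Gamma_1$ and over all circuits of a given polynomial size.

*Proof of Proposition 5.* Let $D\in[0,1]$ be the output of the test. Given $V$, draw $y^{(1)},\dots,y^{(N)}$ independently from the mixture that puts weight $1-u$ on the first hypothesis and $u$ on the second. Let $F(u)=\mathbf E D$, and define
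$$f_i(V,y)=\mathbf E[D\mid V,\ y^{(i)}=y]-\mathbf E[D\mid V].$$
Each $f_i$ is efficient, because the other samples can be generated from $V$. Differentiating the product measure gives
$$F'(u)=\sum_{i=1}^N(\mathbf E_1f_i-\mathbf E_0f_i).$$

Given $V$, the variables $f_i(V,y^{(i)})$ are projections of $D$ onto mutually orthogonal subspaces. Therefore
$$\sum_i\big((1-u)\mathbf E_0f_i^2+u\,\mathbf E_1f_i^2\big)\le1 .$$
Lemma 4 and Cauchy–Schwarz now give
$$|F'(u)|\le O\big(|h|\sqrt{\log d}\big)\sqrt{\frac N{\min(u,1-u)}}+Nd^{-\omega(1)}.$$
Integrate over $u\in(0,1)$ and use $N\le\mathrm{poly}(d)$. ∎

### 4.2 Reading the Weights from the Generator

Now assume also that $\phi$ is partially invertible. Fix a compact interval $J_*$ of positive length, with $0\notin J_*$, on which each point is the only preimage of its image.

Let $C_0$ be a large constant depending only on $\phi$, fixed in the proof of Lemma 5. Set
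$$w=n^{-C_0},\qquad\eta=\frac{\min(a,b,1)}{2C_0+4}.$$
This choice ensures that
$$n^2(\lambda^2+\epsilon)=o(w^2/n).\tag{3}$$
Define the slab
$$S_\beta=\{(g,t):\|t-V_\beta g\|\le w\}.$$
Let $T_\beta$ be the set of points of $S_\beta$ that share their image under $\phi$ with no other point of $S_\beta$.

**Lemma 5 (Unique Decoding).** *Let $\zeta_\beta\sim\mathcal N(0,2\lambda^2I_r)$. With probability $1-o(1)$, $V$ is balanced and every block satisfies $\Pr[x_\beta\notin T_\beta\mid V]=O(1/n)$.*

Call such a $V$ *good*. We also need the following form of the identifiability of truncated Gaussians.

**Lemma 6 (Agreement on a Large Set).** *Let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, let $\hat\mu=\mathcal N(0,\hat\Sigma)$, and let $\mu(T)\ge\alpha$. Suppose that $|\mu(A)-\hat\mu(A)|\le\epsilon'$ for all measurable $A\subseteq T$, where $\epsilon'$ is small enough in terms of $\alpha$. Then*
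$$\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\|_F=O_\alpha(\epsilon').$$
*The constants do not depend on the dimension.*

We compare Generators in the whitened coordinates
$$z_\beta=\Big(g_\beta,\ \frac{t_\beta-V_\beta g_\beta}{\sqrt2\,\lambda}\Big).$$
Given $V$, these are known invertible linear functions of the pre-activations of each block. Let $I+\Delta$ and $I+\hat\Delta$ be the covariances of $(z_1,\dots,z_L)$ under $W_{V,\Gamma}$ and $\hat W$ respectively.

**Proposition 6 (Accurate Generators Reveal the Weights).** *Let $V$ be good. Let $\Gamma=2\lambda^2(I+G)$, where $G$ vanishes on the diagonal blocks and $\|G\|_F\le1000\epsilon$. If $d_{TV}(p(\hat W,\phi),p(W_{V,\Gamma},\phi))\le\epsilon$, then $\|\hat\Delta-\Delta\|_F\le30\epsilon$.*

*Proof.* The matrix $\Delta$ is $G$ padded with zeros. For a set $\mathcal B$ of blocks, a subscript $\mathcal B$ denotes the corresponding principal submatrix. We repeatedly use that the output marginals of the two Generators are within $\epsilon$ in total variation.

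*Step 1: two coordinates.* Since $V$ is balanced, every pair of true pre-activations lies in $J_*\times J_*$ with constant probability. On this set the output determines the input. By Lemma 6, the true and learned pre-activation covariances differ by $O(\epsilon)$ in every entry. Under $\hat W$ we therefore have
$$\mathbf E\|t_\beta-V_\beta g_\beta\|^2=O\big(n^2(\lambda^2+\epsilon)\big)\le w^2/n$$
by (3). By Fact 4(c), both Generators put mass $e^{-\Omega(n)}$ outside $S_\beta$.

*Step 2: two blocks.* Let $\beta\ne\beta'$ and $A\subseteq T_\beta\times T_{\beta'}$. Within $S_\beta\times S_{\beta'}$, the preimage of $\phi(A)$ is exactly $A$. So the two pre-activation laws give $A$ masses that differ by at most $\epsilon+e^{-\Omega(n)}\le2\epsilon$. The set $T_\beta\times T_{\beta'}$ has true mass $1-o(1)$. Lemma 6 gives
$$\|\hat\Delta_{\mathcal B}-\Delta_{\mathcal B}\|_F=O(\epsilon)\qquad\text{for }|\mathcal B|\le2.\tag{4}$$

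*Step 3: a local inequality for any number of blocks.* We claim that whenever $\|\Delta_{\mathcal B}\|_F,\|\hat\Delta_{\mathcal B}\|_F\le1/2$,
$$\|\hat\Delta_{\mathcal B}-\Delta_{\mathcal B}\|_F\le26\epsilon+O\big(\|\Delta_{\mathcal B}\|_F^2+\|\hat\Delta_{\mathcal B}\|_F^2\big),\tag{5}$$
with an absolute constant in the last term.

Restrict to $\mathcal B$ and drop the subscript. Work under the reference law $z\sim\mathcal N(0,I)$, which makes the blocks independent, and let $y$ be the output. Put $H_\Delta=\frac12(z^T\Delta z-\operatorname{tr}\Delta)$, so that $\|H_\Delta\|_2^2=\frac12\|\Delta\|_F^2$.

The likelihood ratio of $\mathcal N(0,I+\Delta)$ has second moment $\det(I-\Delta^2)^{-1/2}$. Its projection onto polynomials of degree at most two is $1+H_\Delta$. The remainder therefore has squared $L^2$ norm
$$\det(I-\Delta^2)^{-1/2}-1-\tfrac12\|\Delta\|_F^2=O(\|\Delta\|_F^4).$$
The same holds for $\hat\Delta$. Likelihood ratios of the outputs are conditional expectations given $y$. With $H=H_{\hat\Delta-\Delta}$, we obtain
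$$2\epsilon\ge\|\mathbf E[H\mid y]\|_1-O\big(\|\Delta\|_F^2+\|\hat\Delta\|_F^2\big).\tag{6}$$

Split $H$ into pieces $Q$: one centered quadratic for each block and one bilinear form for each pair of blocks. Each piece averages to zero over any one of its blocks. So does $\mathbf E[Q\mid y]$, because conditioning on $y$ acts separately on the independent blocks. Hence the pieces are mutually orthogonal, and so are the residuals $Q-\mathbf E[Q\mid y]$.

Let $z'$ be a conditionally independent copy of $z$ given $y$. The two copies agree on block $\beta$ whenever both pre-activations lie in $T_\beta$. Since $Q$ involves at most two blocks, $\Pr[Q(z)\ne Q(z')]=O(1/n)$. By Cauchy–Schwarz and Fact 4(b),
$$\|Q-\mathbf E[Q\mid y]\|_2^2=\tfrac12\mathbf E\big(Q(z)-Q(z')\big)^2=O(n^{-1/2})\,\|Q\|_2^2 .$$
Summing over the pieces gives $\|H-\mathbf E[H\mid y]\|_2=O(n^{-1/4})\|H\|_2$. By Fact 4(b) again,
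$$\|\mathbf E[H\mid y]\|_1\ge\big(\tfrac19-o(1)\big)\|H\|_2 .$$
Together with (6) and $18\sqrt2<26$, this proves (5).

*Step 4: induction.* We show that $\|\hat\Delta_{\mathcal B}-\Delta_{\mathcal B}\|_F\le30\epsilon$ for every $\mathcal B$. For $|\mathcal B|\le2$ this follows from (4) and (5), since $\epsilon=o(1)$.

For larger $\mathcal B$, choose three of its blocks and delete one at a time. Every matrix entry survives at least one of these deletions. The induction hypothesis therefore bounds the norm by $30\sqrt3\,\epsilon$. Then (5) improves the bound to $26\epsilon+O(\epsilon^2)\le30\epsilon$, with a constant that does not depend on $\mathcal B$. ∎

### 4.3 Proof of Theorem 1

Take $L=\lfloor d/n\rfloor$, so that $R=\Theta(d/\log d)$. We use Assouad's method. Let $M$ be a symmetric $R\times R$ matrix that vanishes on the diagonal blocks and has independent uniform signs in all other positions above the diagonal. Set
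$$\theta=1000\epsilon/R,\qquad\Gamma=2\lambda^2(I+\theta M).$$
Then $\|\theta M\|_F\le1000\epsilon=o(1)$, so $\Gamma$ is admissible.

Run an efficient learner on $N$ samples from $p(W_{V,\Gamma},\phi)$. From its output and $V$, compute $\hat\Delta$. Guess each sign of $M$ to be the sign of the corresponding entry of $\hat\Delta$.

With probability $0.99-o(1)$, $V$ is good and the learner succeeds. Proposition 6 then bounds the number of wrong guesses by
$$(30\epsilon/\theta)^2=0.0009R^2,$$
out of at least $R^2/2$ signed entries. A uniformly chosen sign is thus guessed correctly with probability at least $0.98$.

By averaging, we can fix a position $(j,j')$ and all the other signs so that $M_{jj'}$ is still guessed correctly with probability at least $0.98$. This is an efficient test with advantage at least $0.96$ in the setting of Proposition 5, with $h=4\lambda^2\theta$. Hence
$$N=\Omega\Big(\frac1{h^2\log d}\Big)=\Omega\Big(\frac{R^2\kappa^2}{\epsilon^2\log d}\Big)=\Omega\Big(\frac{d^2\kappa^2}{\epsilon^2\log^3d}\Big).\qquad∎$$

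**Remark 7.** The proof still works if the learner is given $V$. It then knows the target covariance to relative Frobenius error $1000\epsilon$. So an initialization close to the target, as assumed in [KLT20], cannot substitute for invertibility.

## A Fooling the Discriminator

### A.1 Proof of Lemma 1

Since $\phi$ is continuous and not injective, it has opposite monotonicity on two adjacent pieces. Inside these pieces there are disjoint compact intervals $J<J'$ and a $C^2$ diffeomorphism $\iota:J\to J'$ with $\phi\circ\iota=\phi$. The gap $\iota(u)-u$ lies in $[c_1,1/c_1]$ for some $c_1>0$.

Let $u$ be uniform on $J$ and let $\sigma$ be a fair bit. The density $\nu$ of $u+\sigma(\iota(u)-u)$ is bounded and compactly supported. So $p\nu\le\varphi/2$ for some $p>0$, where $\varphi$ is the standard Gaussian density.

With probability $p$, output $(g^0,\delta)=(u,\iota(u)-u)$. Otherwise set $\delta=0$ and draw $g^0$ from $(\varphi-p\nu)/(1-p)$ by rejection sampling. The three properties follow. The map $\iota$, its inverse and their derivatives can be computed by bisection and difference quotients. ∎

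### A.2 Proof of Lemma 2

Let $k=\lceil\sqrt n\rceil$ and choose a prime $q$ with $d^{C+1}\le q\le\mathrm{poly}(k)$. This is possible because $d\le\mathrm{poly}(k)$.

Each entry of $nA$ is Gaussian with standard deviation at least $c_1\sqrt n$. By Poisson summation, its fractional part has density $1\pm e^{-\Omega(n)}$. So each entry of $\lfloor qnA\rfloor$ takes each residue modulo $q$ with probability $(1\pm e^{-\Omega(n)})/q$.

Given $U\in\mathbb Z_q^{(r-1)\times\ell}$, let $A(U)$ have the law of $A$ conditioned on $\lfloor qnA\rfloor\equiv U\pmod q$. It can be sampled efficiently by rejection, one entry at a time. For uniform $U$, its law is within $e^{-\Omega(n)}$ of that of $A$.

Define
$$\tilde A=A(BS+E),\qquad\bar A=\lfloor qn\tilde A\rfloor,\qquad\Lambda(\sigma)=\frac{\bar A\sigma}{qn}.$$
Here $B\in\mathbb Z_q^{(r-1)\times k}$ and $S\in\mathbb Z_q^{k\times\ell}$ are uniform, and $E$ consists of independent LWE errors. Assumption 1 and a hybrid argument over the columns give the first property. The second holds because $\|\tilde A\sigma-\Lambda(\sigma)\|\le\sqrt r/q$.

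Except with probability $e^{-\Omega(n)}$, the entries of $E$ have magnitude at most $n$ and those of $\tilde A$ have magnitude below $1$. For the latter, note that conditioning on a residue inflates a tail probability by a factor of at most $2q$. On this event,
$$\bar A\sigma\equiv B(S\sigma)+E\sigma\pmod q$$
takes at most $q^k(2n^2+1)^r$ values modulo $q$. The entries of $\bar A\sigma$ have magnitude at most $qn^2$, so each residue vector has at most $(2n^2+1)^r$ lifts. The number of values of $\Lambda$ is therefore at most
$$q^kn^{5r}\le\exp\big(O(\sqrt n\log n)+pn/40\big)\le e^{\ell/16},$$
since $\ell/16=(1-o(1))\,pn/32$. ∎

### A.3 Proof of Lemma 3

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\Lambda(\sigma)$. A Hamming ball of radius $\ell/4$ has uniform measure at most $e^{-\ell/8}$. Summing over the values $s$ of $\Lambda$,
$$\Pr[\operatorname{dist}(\sigma,\sigma')\le\ell/4]\le\sum_s\Pr[\Lambda=s]\,\frac{e^{-\ell/8}}{\Pr[\Lambda=s]}\le e^{-\ell/16}.$$
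The pair $(\sigma,\sigma')$ is independent of $v$. So for some constant $c>0$, the characteristic function $\chi$ of $\rho$ satisfies
$$\mathbf E|\chi(\omega)|^2=e^{-\lambda^2\omega^2}\,\mathbf E\exp\Big(-\frac{\omega^2}{2m}\sum_i\delta_i^2(\sigma_i-\sigma_i')^2\Big)\le e^{-c\omega^2}+e^{-\ell/16}e^{-\lambda^2\omega^2}.$$
Fourier inversion and $\lambda^{-1}\le\mathrm{poly}(n)$ give
$$\mathbf E\sup|\rho''|\le\int\omega^2\,\mathbf E|\chi(\omega)|\,d\omega=O\big(1+e^{-\ell/32}\lambda^{-3}\big)=O(1).$$

Since $\rho\ge0$, Taylor's theorem yields Glaeser's inequality $\rho'^2\le2\rho\sup|\rho''|$. An interval $[-t_0,t_0]$ therefore contributes $O(t_0)$ to $\mathbf E\,\mathcal I(\rho)$.

For the tails, use $(\rho'/\rho)(X)=-\mathbf E[\xi\mid X,v,\Lambda(\sigma)]/\lambda$. Their expected contribution is at most
$$\lambda^{-2}\,\mathbf E\big[\xi^2\mathbf 1\{|X|>t_0\}\big]\le\lambda^{-2}\sqrt{3\Pr[|X|>t_0]}.$$
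Given $\sigma$ alone, $X$ is a centered Gaussian with variance $O(1)$. So the last expression is at most $1$ for some $t_0=O(\sqrt{\log d})$. ∎

## B Reading the Weights from the Generator

### B.1 Proof of Lemma 5

Fix a block and drop its index. Call $(g,\zeta,t)$ *typical* if:

- $\|\zeta\|\le w$ and $\max_i|g_i|\le\sqrt n$;
- every coordinate of $x=(g,t)$ is at least $n^{-2}$ away from all break points;
- some $g_i$ lies in $J_*$.

For balanced $V$, typicality fails with probability $O(1/n)$. This uses (3), Fact 4(c), and the fact that each coordinate has variance close to $1$.

Suppose that the sample is typical and $x\notin T$. Then some $x'=(g',t')\ne x$ in the slab has the same image as $x$. Distinct preimages of a value are separated by a break point. So wherever $x$ and $x'$ differ, they differ by at least $n^{-2}$.

If $g'=g$, then $\|t-t'\|\le2w<n^{-2}$, which forces $x'=x$. Hence $g'\ne g$. Write $g'=sg+e$ with $e\perp g$. On a coordinate with $g_i\in J_*$ we have $g_i'=g_i$, so $|s-1|=O(\|e\|)$. Therefore
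$$n^{-2}\le\max_i|g_i'-g_i|=O(\sqrt n\,\|e\|),$$
which gives $\|e\|\ge n^{-3}$.

Now treat $V$ as random and condition on $g$, $Vg$ and $\zeta$. This fixes $x$, its typicality, and its at most $K^n$ competitors $x'$. For each competitor, $Ve$ still has law $\mathcal N(0,\|e\|^2I_r/m)$. So a competitor with $g'\ne g$ satisfies $\|t'-sVg-Ve\|\le w$ with probability at most $(wn^4)^r$. We conclude that
$$\Pr_{V,x}[\text{typical and }x\notin T]\le K^n\,n^{-(C_0-4)r}\le e^{-n}$$
for $C_0=4+2(1+\log K)/c_0$.

By Markov's inequality, the conditional probability of this event given $V$ exceeds $e^{-n/2}$ with probability at most $e^{-n/2}$. A union bound over the $\mathrm{poly}(n)$ blocks finishes the proof. ∎

### B.2 Proof of Lemma 6

If $\hat\Sigma$ were singular, removing its range from $T$ would give a set that violates the hypothesis for $\epsilon'<\alpha$. So $Q=\log(d\hat\mu/d\mu)$ is a quadratic polynomial, and $\int_T|e^Q-1|\,d\mu\le2\epsilon'$.

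By Fact 4(a), $|Q|\ge c\alpha^2\|Q\|_2$ on a subset of $T$ of mass at least $\alpha/2$. Since $|e^Q-1|\ge\min(|Q|,1)/2$,
$$\min\big(c\alpha^2\|Q\|_2,\,1\big)\le8\epsilon'/\alpha .$$
For small $\epsilon'$ this gives $\|Q\|_2=O_\alpha(\epsilon')$. Finally,
$$\|Q\|_2^2\ge\operatorname{Var}_\mu Q=\tfrac12\|I-\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}\|_F^2 .$$
Inverting a matrix this close to $I$ changes its distance to $I$ by a factor of at most two. ∎

## C Proof of Theorem 3

The output density reveals the determinant of the covariance up to a factor exponential in the dimension.

**Lemma 7.** *Let $\phi$ be regular. Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^{s}$, where $\Sigma\succ0$ has diagonal entries in $[1/C,C]$. Let $P$ be the density of $y=\phi(x)$.*

1. *$\mathbf E\,\big|\log P(y)+\frac12\log\det\Sigma\big|=O_C(s)$.*
2. *If $\hat x\sim\mathcal N(0,\hat\Sigma)$ and $d_{TV}(\phi(x),\phi(\hat x))\le0.99$, then $|\log\det\hat\Sigma-\log\det\Sigma|=O_C(s)$.*

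*Proof.* Let $\mu$ be the density of $x$, and let $\pi(x\mid y)$ be the conditional probability of the true preimage. By a change of variables,
$$\log P(y)=\log\mu(x)-\log\pi(x\mid y)-\sum_i\log|\phi'(x_i)| .$$
The first term equals $-\frac12\log\det\Sigma$ up to an error of $L^1$ norm $O(s)$. The term $-\log\pi(x\mid y)$ is nonnegative with mean at most $s\log K$. The sum has $L^1$ norm $O_C(s)$ by regularity. This proves part 1.

For part 2, choose a compact set $Y$, depending only on $\phi$ and $C$, that contains each $y_i$ with probability at least $0.999$. Choose it to avoid $\phi(0)$ and the limits of $\phi$ at $\pm\infty$. Then $\phi^{-1}(Y)$ is compact and misses $0$. Each $\hat x_i$ lies in it with probability at least $0.009$, so the diagonal of $\hat\Sigma$ is bounded above and below by positive constants.

Also $\hat\Sigma\succ0$, since otherwise $\phi(\hat x)$ would be supported on a Lebesgue-null set. So part 1 applies to the density $\hat P$ of $\phi(\hat x)$ as well.

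By Markov's inequality, for some $C'$ the set $\{|\log P+\frac12\log\det\Sigma|\le C's\}$ has $P$-mass at least $0.999$. The corresponding set for $\hat P$ has $\hat P$-mass at least $0.999$. Suppose that $\log\det\hat\Sigma>\log\det\Sigma+4C's+20$. Then $\hat P\le e^{-10}P$ on the intersection of the two sets. The first set therefore has $\hat P$-mass at most $0.001+e^{-10}$, contradicting the total variation bound. The opposite inequality is symmetric. ∎

**The two Generators.** Take $L=2$ in (2), and let $\tau=\lambda^2n^{C_1}$ for a large constant $C_1$ depending only on $\phi$. Choose $\eta\le1/2$ so small that $n^{C_1+2}\le\kappa^{\gamma/3}$. Define
$$\Gamma=\tau I_{2r},\qquad\Gamma'=\begin{pmatrix}\tau I_r&(\tau-\lambda^2)I_r\\(\tau-\lambda^2)I_r&\tau I_r\end{pmatrix}.$$
We can pass from $\Gamma$ to $\Gamma'$ through admissible matrices by changing $r$ symmetric pairs of entries, one pair at a time. By Proposition 5, an efficient test given $V$ and $N\ge1$ samples has advantage at most
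$$O\big(r\tau\sqrt{N\log d}\big)+d^{-\omega(1)}\le\sqrt N\,\kappa^{-1+\gamma/3}.\tag{7}$$
This is $o(1)$ when $N\le\kappa^{2-\gamma}+1$.

On the $2n$ block coordinates, the two pre-activation covariances have determinants $\det\Gamma$ and $\det\Gamma'$. These satisfy
$$\log\det\Gamma-\log\det\Gamma'\ge r\log(n^{C_1}/2)\ge c_0C_1n/2.\tag{8}$$
We choose $C_1$ so that this gap is much larger than all the $O(n)$ errors below, whose constants depend only on $\phi$.

**Learners that output weights.** Restrict $\hat W\hat W^T$ to the block coordinates. If $V$ is balanced and the learner succeeds, Lemma 7(2) shows that its log-determinant is within $O(n)$ of the true one. By (8), thresholding it distinguishes $\Gamma$ from $\Gamma'$ with advantage $0.98-o(1)$. This contradicts (7) if $N\le\kappa^{2-\gamma}$.

**Learners that output densities.** Write a fresh sample as $(y,y')$, where $y$ is the block part. Its density is $P(y)P'(y')$, and $P'$ does not depend on $V$ or on the hypothesis.

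Let $\hat P$ be a density within $1/10$ of the target in total variation. On the fresh sample, the ratio $\hat P/(PP')$ is below $1/2$ with probability at most $0.2$. It is above $100$ with probability at most $0.01$. Combine this with Lemma 7(1), Markov's inequality and the learner's success probability. With probability at least $3/4$, the statistic
$$\log\hat P(y,y')-\log P'(y')$$
is within $O(n)$ of $-\frac12$ times the true log-determinant. This remains so if $\hat P$ is evaluated within a factor of two.

By (8), thresholding the statistic gives advantage at least $1/2$. By averaging, some fixed $y'$ achieves this advantage. Hardwiring $y'$ and $\log P'(y')$ makes the test efficient, and it uses $N+1$ samples. This again contradicts (7) and proves part 1 of the theorem.

**The value of the game.** Take $W_*=W_{V,\Gamma}$ and $W=W_{V,\Gamma'}$. For balanced $V$, Lemma 7(2) and (8) show that their output laws are at distance more than $0.99$. Both matrices are computable from $V$.

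Since $\log(2D)\le2D-1$ and $\log(2-2D)\le1-2D$, the expected value of (1) exceeds $-\log4$ by at most twice the advantage of $D$ on one sample. By (7), this excess is at most $2\kappa^{-1+\gamma/3}\le\kappa^{-1+\gamma}$. This proves part 2. ∎

## D Proof of Proposition 2

We use the standard bound
$$d_{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\hat\Sigma)\big)=O\big(\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\|_F\big).$$
For $\Sigma=W_*W_*^T$ with $W_*\in\mathcal W_\kappa$, the right side is $O(\kappa\|\hat\Sigma-\Sigma\|_F)$. Applying $\phi$ cannot increase total variation distance.

1. An entrywise net of the covariances gives an $\epsilon/10$-cover of the output laws, of size $(d\kappa/\epsilon)^{O(d^2)}$. Among $M$ candidate distributions, minimum distance selection [DL01] uses $O(\log M/\epsilon^2)$ samples to find one whose error is at most three times the best error plus $\epsilon/2$. Apply it to the cover.

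2. These three activations are positive exactly on $(0,\infty)$ and have derivative bounded below there. So we can compute $\max(x_i,0)$ from $\phi(x_i)$. With $s_i=\sqrt{\Sigma_{ii}}$ and $i\ne j$,
$$s_i=\sqrt{2\pi}\;\mathbf E\max(x_i,0),\qquad\Sigma_{ij}=-s_is_j\cos\big(2\pi\Pr[x_i>0,\ x_j>0]\big).$$
Following the pairwise approach of [WDS19], substitute empirical averages, clipping the estimate of $s_i$ at $2$. Each entry has mean squared error $O(1/N)$. So $\|\hat\Sigma-\Sigma\|_F=O(d/\sqrt N)$ with probability 99%. For a suitable $N=O(d^2\kappa^2/\epsilon^2)$, the matrix $\hat\Sigma$ is positive definite and $\hat W=\hat\Sigma^{1/2}$ has error at most $\epsilon$.

3. Invert each coordinate by bisection and use the empirical covariance, whose relative Frobenius error is $O(d/\sqrt N)$. Polynomial precision suffices for this. Indeed, by Jensen's inequality and the integrability of $\log|\phi'|$, points of size $O(\sqrt{\log d})$ at distance $1/\mathrm{poly}(d)$ have images at distance at least $2^{-\mathrm{poly}(d)}$. ∎
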